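\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}

\newcommand{\X}{\mathscr X}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\R}{\mathscr R}
\newcommand{\F}{\mathscr F}
\newcommand{\scrU}{\mathscr U}
\newcommand{\E}{\mathrm E}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\emptyset}{\varnothing}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the existence and phase theorems\\
for limits of random probability histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

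\begin{abstract}\noindent
Kleijn characterized the coherent systems of random probability histograms,
on partitions that generate the Borel sets, which have a Radon limit on the
space of probability measures. One theorem concerns the weak (setwise)
topology over a Hausdorff space. Another concerns the tight topology over a
Polish space, with partitions built from a countable basis. He combined them
into a theorem describing four phases of the limit. We give short proofs of
all three results in their original generality. Both existence conditions
say that the histograms rarely exceed a deterministic set function by much.
A single lemma turns such a bound into almost-sure countable additivity, and
Carath\'eodory's theorem then supplies the limit. The two atomic phases
follow from a variance estimate.
\end{abstract}

\section{Introduction}

Kolmogorov's extension theorem builds a random function out of consistent
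finite-dimensional distributions. For a random probability measure $P$ on a
space $\X$, the natural finite-dimensional data are the distributions of its
\emph{histograms},
\[
  P_\al=\bigl(P(A):A\in\al\bigr)\sim\Pi_\al ,
\]
where $\al$ runs through a directed set of finite partitions. Consistency of
the $\Pi_\al$ yields a random set function that is finitely additive. It
takes a further condition to make this set function countably additive, and
to make its distribution a Radon measure for a given topology.

For Polish spaces and the topology defined by bounded continuous functions,
the problem has a long history. The usual method constructs a finitely
additive set function on a countable algebra and then proves that it is
almost surely countably additive. See \citet{Harris68}, \citet{Tsurumi77}
and \citet[theorem~2.15]{Kallenberg17} for existence theorems of this kind,
and \citet{Passeggeri24} for signed measures. Following a proposal of
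\citet{Ferguson73}, \citet{Orbanz11} combined Bochner's projective limit
theorem with a criterion of Harris, and showed that a limit exists exactly
when the mean histograms come from a measure. Absolute continuity of a random
measure that is already known to exist was characterized in terms of uniform
integrability by \citet{Berti13}, in the setting of exchangeable sequences.

\citet{Kleijn25} treats two topologies. He proves that a condition
(\ref{Pweak}) is necessary and sufficient for a Radon limit in the topology
of setwise convergence, with $\X$ any Hausdorff space and with no
countability assumption on the partitions, which need only generate the Borel
sets. For Polish $\X$ and partitions that are also built from a countable
basis, a condition (\ref{Ptight}) does the same for the topology defined by
bounded continuous functions. Together with complete randomness, these give
his theorem on the four \emph{phases} of a histogram limit. The proofs go
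through the Bourbaki--Prokhorov--Schwartz theorem. The first also uses
martingale convergence and the Dunford--Pettis--Grothendieck criterion. The
second uses Prokhorov's criterion on a zero-dimensional Polish refinement of
$\X$, and Souslin's theorem to pass between the two spaces. The atomic phases
are taken from the representation theorem of \citet{Kingman67}.

We prove the same three theorems without invoking any of these results. The
point is that the two conditions have a common form: uniformly in $\al$, the
quantity
\[
  \max_{A\in\sigma(\al)}\bigl(P_\al(A)-g(A)\bigr)
\]
is small with high probability. In (\ref{Pweak}), $g$ is a multiple of a
measure. In (\ref{Ptight}), $g(A)$ indicates whether $A$ meets a given
compact set. In both cases $g(A_j)\to0$ when $A_j\downarrow\emptyset$, so a
finitely additive set function that obeys such bounds with arbitrarily small
errors is countably additive. To impose the bounds for all $\al$ at once, we
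give the finitely additive limit a Radon distribution. This way of handling
uncountably many constraints is due to \citet{Kakutani43} and
\citet{Nelson59}.

The theorems are therefore Kleijn's, and the route through finitely additive
set functions is the classical one. Our contribution is the common form of
the conditions and the resulting lemma~\ref{lem:gauge}. It takes the place of
Harris's criterion, and because it needs no countable algebra it serves for
both topologies.

Section~\ref{sec:systems} proves the lemma. Sections~\ref{sec:weak}
and~\ref{sec:tight} deduce the two existence theorems, and
section~\ref{sec:phases} proves the phase theorem. On the way, the
separability assumption in Kleijn's result on total-variational limits is
removed. We do not treat his extensions to signed measures or his examples.

\section{Histogram systems and their finitely additive limits}
\label{sec:systems}

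\subsection{Partitions, histograms and Radon measures}

Throughout, $\X$ is a non-empty Hausdorff space with Borel $\sigma$-algebra
$\B$. A finite Borel measure is \emph{Radon} if it is inner regular with
respect to compact sets, and $M^1(\X)$ is the set of Radon probability
measures on $\X$. We keep Kleijn's names for its topologies. The
\emph{tight} topology is generated by the maps $P\mapsto\int f\dd P$ with $f$
bounded and continuous. The \emph{weak} topology is generated by these maps
with $f$ bounded and Borel, or equivalently by the maps $P\mapsto P(B)$,
$B\in\B$. The \emph{total-variational} topology comes from the norm
$\|\mu\|=|\mu|(\X)$.

We fix a set $\A$ of finite partitions of $\X$ into non-empty Borel sets,
directed by refinement, so that
\[
  \R=\bigcup_{\al\in\A}\sigma(\al)
\]
is an algebra. \emph{We always assume that $\A$ resolves $\X$}, which means
that $\sigma(\R)=\B$. Then, for any finite Borel measure $\mu$ and any
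$B\in\B$, there are $A\in\R$ with $\mu(A\triangle B)$ arbitrarily small.

Let $S_\al$ be the simplex of probability measures on $\sigma(\al)$. A
subscript $\al$ on a set function denotes its restriction to $\sigma(\al)$.

\begin{definition}
Borel probability measures $\Pi_\al$ on $S_\al$, $\al\in\A$, form a
\emph{coherent system} if restriction $S_\beta\to S_\al$ maps $\Pi_\beta$ to
$\Pi_\al$ whenever $\beta$ refines $\al$. A \emph{weak} (\emph{tight},
\emph{total-variational}) \emph{limit} of the system is a Radon probability
measure $\Pi$ on $M^1(\X)$, for the topology named, under which
$P_\al\sim\Pi_\al$ for every $\al$. Its \emph{mean measure} is the Borel
probability measure $G(B)=\int P(B)\dd\Pi(P)$.
\end{definition}

From now on $(\Pi_\al)$ is a coherent system. We use one property of Radon
probability measures $\mu$ repeatedly. If open sets $O_i$ are directed
upwards, each compact subset of their union lies in one of them, so
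\begin{equation}\label{eq:tau}
  \mu\Bigl(\bigcup_i O_i\Bigr)=\sup_i\mu(O_i).
\end{equation}
In particular, any union of open null sets is null. If continuous functions
$f_i$ with values in $[0,1]$ are directed upwards, then (\ref{eq:tau}),
applied to the sets $\{f_i>k/n\}$, gives
\begin{equation}\label{eq:tauf}
  \int\sup_i f_i\dd\mu=\sup_i\int f_i\dd\mu .
\end{equation}

Beyond basic measure theory and topology, we quote only the following facts
\citep[theorems~17.11, 17.23 and~17.24]{Kechris95}. Every finite Borel
measure on a Polish space is Radon. If $\X$ is Polish, then $M^1(\X)$ is
Polish in the tight topology, and its Borel $\sigma$-algebra is generated by
the maps $P\mapsto P(B)$, $B\in\B$.

\subsection{The finitely additive limit}

Let $N$ be the set of finitely additive probabilities $\xi$ on $\R$. It is a
closed subset of $[0,1]^{\R}$, hence a compact Hausdorff space. The next
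lemma is the Kakutani--Nelson form of Kolmogorov's theorem, with its standard
proof.

\begin{lemma}\label{lem:N}
There is a unique Radon probability measure $\Lambda$ on $N$ under which
$\xi_\al\sim\Pi_\al$ for every $\al\in\A$.
\end{lemma}

\begin{proof}
The functions $\xi\mapsto f(\xi_\al)$, with $\al\in\A$ and $f\in C(S_\al)$,
form an algebra that contains the constants and separates points. By the
Stone--Weierstrass theorem it is dense in $C(N)$. Each restriction
$N\to S_\al$ is onto, as one sees by placing a point mass in every cell. By
coherence, therefore, assigning $\int f\dd\Pi_\al$ to such a function gives a
well-defined positive linear functional of norm one. Extend it to $C(N)$ by
continuity and apply the Riesz representation theorem.
\end{proof}

\subsection{Gauges and countable additivity}

\begin{definition}
A \emph{gauge} is a function $g:\R\to[0,\infty)$ such that $g(A_j)\to0$
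whenever $A_j\downarrow\emptyset$ in $\R$. The \emph{excess} of
$P_\al\in S_\al$ over $g$ is
\[
  e_g(P_\al)=\max_{A\in\sigma(\al)}\bigl(P_\al(A)-g(A)\bigr)\in[0,1].
\]
\end{definition}

\begin{lemma}\label{lem:gauge}
Let $\Gamma$ be a family of gauges. Suppose that for all $\ep,\delta>0$ there
is a $g\in\Gamma$ with $\Pi_\al(e_g>\delta)<\ep$ for all $\al\in\A$. Then
there are $g_{k,n}\in\Gamma$, $k,n\geq1$, such that the compact sets
\[
  H_k=\bigl\{\xi\in N:\ \xi(A)\leq g_{k,n}(A)+1/n
    \ \text{ for all } A\in\R,\ n\geq1\bigr\}
\]
satisfy $\Lambda(H_k)\geq1-2^{-k}$. Every $\xi$ in $\Omega=\bigcup_kH_k$
extends uniquely to a Borel probability measure $\bar\xi$ on $\X$.
\end{lemma}

\begin{proof}
Choose $g=g_{k,n}$ for $\ep=2^{-k-n}$ and $\delta=1/n$. The open sets
$\{\xi:e_g(\xi_\al)>1/n\}$ increase with $\al$, so by (\ref{eq:tau}) their
union has $\Lambda$-mass at most $2^{-k-n}$. Taking the union over $n$ as
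well gives $N\setminus H_k$, which is thus open and of mass at most $2^{-k}$.

If $\xi\in H_k$ and $A_j\downarrow\emptyset$ in $\R$, then
$\limsup_j\xi(A_j)\leq1/n$ for every $n$. So $\xi$ is countably additive on
$\R$, and Carath\'eodory's theorem applies.
\end{proof}

In both existence theorems, the limit will be the distribution of $\bar\xi$
under $\Lambda$.

\section{Histogram limits for the weak topology}
\label{sec:weak}

\subsection{Domination by the mean measure}

\begin{proposition}\label{prop:dom}
If $\Pi$ is a weak limit, then its mean measure $G$ is Radon, and $P\ll G$
for $\Pi$-almost all $P$.
\end{proposition}

\begin{proof}
Let $B\in\B$. The continuous functions $P\mapsto P(K)$, with $K\subset B$
compact, are directed upwards and have supremum $P(B)$. So
$G(B)=\sup_KG(K)$ by (\ref{eq:tauf}). The set of $P$ not dominated by $G$ is
the union of the open sets $\{P:P(B)>0\}$ with $G(B)=0$. Each of these is
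$\Pi$-null, and hence so is their union.
\end{proof}

\subsection{Existence of weak limits}

\begin{theorem}[{\citealp[theorem~3.4]{Kleijn25}}]\label{thm:weak}
Let $\X$ be Hausdorff and let $\A$ resolve $\X$. A coherent system
$(\Pi_\al)$ has a weak limit if and only if there is a $Q\in M^1(\X)$ with
the following property: for all $\ep,\delta>0$ there is an $L>0$ such that
\begin{equation}\tag{P-weak}\label{Pweak}
  \Pi_\al\bigl(\|P_\al-P_\al\wedge LQ_\al\|>\delta\bigr)<\ep
  \quad\text{for all }\al\in\A.
\end{equation}
The limit is then unique.
\end{theorem}

\begin{proof}
For $Q\in M^1(\X)$ and $L>0$, the set function $LQ$ is a gauge, and
\[
  \|P_\al-P_\al\wedge LQ_\al\|
  =\sum_{A\in\al}\bigl(P_\al(A)-LQ(A)\bigr)_+=e_{LQ}(P_\al).
\]

\emph{Sufficiency.} Apply lemma~\ref{lem:gauge} with $\Gamma=\{LQ:L>0\}$. Fix
$k$ and write $g_{k,n}=L_nQ$. The inequalities that define $H_k$ are
preserved under monotone limits of sets, so they extend from $\R$ to $\B$ by
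the monotone class theorem. With $w(t)=\inf_n(L_nt+1/n)$ this reads
\[
  \bar\xi(B)\leq w(Q(B))\qquad(\xi\in H_k,\ B\in\B),
\]
and $w(t)\to0$ as $t\to0$. Applied to $B\setminus K$ with $K\subset B$
compact, the bound shows that $\bar\xi$ is Radon, because $Q$ is. Applied to
$A\triangle B$ with $A\in\R$, it shows that $\xi\mapsto\bar\xi(B)$ is a
uniform limit on $H_k$ of continuous functions $\xi\mapsto\xi(A)$. Thus
$\xi\mapsto\bar\xi$ maps each $H_k$ continuously into $M^1(\X)$. In
particular it is Borel on $\Omega$.

Let $\Pi$ be the distribution of $\bar\xi$. It has the projections $\Pi_\al$.
For a Borel set $W\subset M^1(\X)$ and any $k$, the preimage of $W$ contains
a compact $C\subset H_k$ with $\Lambda(C)\geq\Pi(W)-2^{1-k}$. The image of
$C$ is a compact subset of $W$ of $\Pi$-mass at least $\Lambda(C)$. So $\Pi$
is Radon.

\emph{Uniqueness.} Restriction $r:M^1(\X)\to N$ is continuous and injective.
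It maps any weak limit $\Pi$ to a Radon measure with projections $\Pi_\al$,
that is, to $\Lambda$. Hence $\Pi(C)=\Lambda(r(C))$ for every compact $C$,
which determines $\Pi$.

\emph{Necessity.} Let $\Pi$ be a weak limit and take $Q=G$, which lies in
$M^1(\X)$ by proposition~\ref{prop:dom}. The function
\[
  d_L(P)=\sup_{B\in\B}\bigl(P(B)-LG(B)\bigr)
\]
is lower semicontinuous, hence Borel, and $e_{LG}(P_\al)\leq d_L(P)$ for all
$\al$. Almost every $P$ has a $G$-density $p$, and then
$d_L(P)=\int(p-L)_+\dd G\to0$ as $L\to\infty$. So $\Pi(d_L>\delta)<\ep$ for
large $L$, which gives (\ref{Pweak}).
\end{proof}

\subsection{Existence of total-variational limits}

To regard $\mathrm dP/\mathrm dG$ as a random element of the normed space
$L^1(\X,\B,G)$, which need not be separable, we add the following. It is
corollary~3.6 of \citet{Kleijn25} without the assumption that $\X$ is
separable. It could also be derived from Phillips's theorem on weakly Radon
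measures on Banach spaces \citep[see][]{Schwartz73}, but the excess gives a
direct proof.

\begin{corollary}\label{cor:TV}
Under (\ref{Pweak}) there is a countably generated $\sigma$-algebra
$\F\subset\B$ such that, under the weak limit $\Pi$, almost every $P$ has an
$\F$-measurable $G$-density. Moreover $\Pi$ extends to a total-variational
limit, and there is no other.
\end{corollary}

\begin{proof}
For rational $c>0$, the continuous functions $P\mapsto e_{cG}(P_\al)$
increase with $\al$. Their supremum is $d_c(P)$, since $\R$ approximates $\B$
in $(P+G)$-measure. By (\ref{eq:tauf}), a fixed countable set of partitions
gives the same supremum almost surely. Let $\F$ be generated by these
partitions, for all $c$.

For almost every $P$, with density $p$, the Hahn decomposition of $P-cG$ on
$\F$ now gives sets $F_c\in\F$ with
$\int_{F_c}(p-c)\dd G=\int(p-c)_+\dd G$. So
$\{p>c\}\subset F_c\subset\{p\geq c\}$ up to $G$-null sets, and
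$p=\sup_c c1_{F_c}$ almost everywhere. This is the first claim.

The probability measures with an $\F$-measurable $G$-density form a set
$M_0\subset M^1(\X)$ that is complete and separable in norm. Closed norm
balls are weakly closed, so $M_0$ and its norm-Borel subsets are weakly
Borel. Thus $\Pi$ is a Borel probability measure on the Polish space $M_0$,
and so is Radon for the norm. Any total-variational limit restricts to the
weak limit, which fixes its values on norm-compact sets.
\end{proof}

\section{Histogram limits for the tight topology}
\label{sec:tight}

Let $\X$ be Polish and let $\scrU$ be a basis for its topology. We say that
$\A$ is \emph{generated by} $\scrU$ if $\R$ is contained in the algebra
generated by $\scrU$. Write $\hat\X$ for the set $\X$ with the topology
generated by the members of $\scrU$ and their complements. Every $A\in\R$ is
then closed in $\hat\X$. For $K\subset\X$, let $K^\al$ be the union of the
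cells of $\al$ that meet $K$.

\begin{theorem}[{\citealp[theorem~4.5]{Kleijn25}}]\label{thm:tight}
Let $\X$ be Polish, and let $\A$ resolve $\X$ and be generated by a countable
basis $\scrU$. A coherent system $(\Pi_\al)$ has a tight limit if and only if
for all $\ep,\delta>0$ there is a compact $K\subset\hat\X$ such that
\begin{equation}\tag{P-tight}\label{Ptight}
  \Pi_\al\bigl(P_\al(K^\al)<1-\delta\bigr)<\ep
  \quad\text{for all }\al\in\A.
\end{equation}
The limit is then unique. Sufficiency and uniqueness also hold when $\scrU$
is uncountable.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} For compact $K\subset\hat\X$, let $g_K(A)$ be $1$ if $A$
meets $K$ and $0$ otherwise. Closed sets that decrease to $\emptyset$
eventually miss $K$, so $g_K$ is a gauge. Sets that meet $K$ contribute
nothing positive to the excess, so
\[
  e_{g_K}(P_\al)=1-P_\al(K^\al).
\]
Lemma~\ref{lem:gauge} therefore applies, and $\bar\xi\in M^1(\X)$ because
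$\X$ is Polish. The sets $B$ for which $\xi\mapsto\bar\xi(B)$ is Borel on
$\Omega$ form a monotone class containing $\R$. Hence $\xi\mapsto\bar\xi$ is
Borel. Its distribution has the projections $\Pi_\al$, and is Radon because
$M^1(\X)$ is Polish.

\emph{Uniqueness.} By the same monotone class argument, the maps
$P\mapsto P(A)$, $A\in\R$, generate the Borel $\sigma$-algebra of $M^1(\X)$.
So the sets $\{P:P_\al\in W\}$, with $\al\in\A$ and $W\subset S_\al$ Borel,
form a generating algebra. On this algebra every limit is prescribed.

\emph{Necessity.} Let $G$ be the mean measure of a tight limit, and enumerate
$\scrU$ as $U_1,U_2,\ldots$ As in the proof of Lusin's theorem, choose sets
$C_j\subset U_j$ and $C_j'\subset\X\setminus U_j$, compact in $\X$, with
$G(C_j\cup C_j')>1-2^{-j}\ep\delta$. The set $K=\bigcap_j(C_j\cup C_j')$ is
compact in $\X$. Its complementary subsets $K\cap U_j=K\cap C_j$ and
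$K\setminus U_j=K\cap C_j'$ are both closed, hence both relatively open. So
$\X$ and $\hat\X$ induce the same topology on $K$, and $K$ is compact in
$\hat\X$. Finally,
\[
  \int\bigl(1-P_\al(K^\al)\bigr)\dd\Pi_\al
  =G(\X\setminus K^\al)\leq G(\X\setminus K)<\ep\delta ,
\]
and Markov's inequality gives (\ref{Ptight}).
\end{proof}

\begin{remark}
The last step uses only that the mean of each $\Pi_\al$ is the histogram
$G_\al$ of one Borel probability measure $G$. For partitions generated by a
countable basis, the proof therefore also yields the mean-measure criterion
of \citet{Orbanz11}.
\end{remark}

\section{Phase structure of the limits}
\label{sec:phases}

\subsection{Complete randomness}

A random finite Borel measure $\nu$ is \emph{completely random} if its values
on disjoint Borel sets are independent random variables.

\begin{definition}
The system $(\Pi_\al)$ is \emph{normalized completely random} if there are
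random positive measures $\nu_\al$ on $\sigma(\al)$, $\al\in\A$, whose
distributions are coherent under restriction, such that for every $\al$ the
masses $\nu_\al(A)$, $A\in\al$, are independent, $0<\nu_\al(\X)<\infty$, and
$\nu_\al/\nu_\al(\X)\sim\Pi_\al$.
\end{definition}

This covers the histograms of $\nu/\nu(\X)$ for every completely random $\nu$
with $0<\nu(\X)<\infty$, but we do not assume that such a $\nu$ exists.

Write $\nu_n$ for the non-atomic part of a finite measure $\nu$, that is, its
restriction to $\{x:\nu(\{x\})=0\}$. All that the phase theorem needs from
\citet{Kingman67} is that $\nu_n$ is not random. We prove this by the
truncation familiar from the weak law of large numbers.

\begin{lemma}\label{lem:diffuse}
Let $\nu$ be a finite completely random measure. Let $(\gamma_k)$ be a
refining sequence of finite Borel partitions, and let $C_k(x)$ be the cell of
$\gamma_k$ containing $x$. Suppose that, almost surely,
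\begin{equation}\label{eq:shrink}
  \nu(C_k(x))\downarrow\nu(\{x\})\quad\text{for all }x\in\X.
\end{equation}
Then $\nu_n(B)$ is almost surely constant, for each $B\in\B$.
\end{lemma}

\begin{proof}
For $0<\eta\leq1$ put
\[
  Y_{k,\eta}=\nu\bigl(\{x\in B:\nu(C_k(x))<\eta\}\bigr)
  =\sum_{C\in\gamma_k}Z_C,
  \qquad Z_C=\nu(B\cap C)\,1_{\{\nu(C)<\eta\}}.
\]
The $Z_C$ are independent and lie in $[0,\eta]$. Since $e^{-z}\leq1-z/2$ on
$[0,1]$,
\[
  0<\E e^{-\nu(\X)}\leq\prod_C\E e^{-Z_C}
  \leq\exp\bigl(-\tfrac12\E Y_{k,\eta}\bigr).
\]
So $\E Y_{k,\eta}\leq c$ for a finite $c$ that depends on neither $k$ nor
$\eta$, and
\[
  \operatorname{Var}Y_{k,\eta}\leq\sum_C\E Z_C^2\leq\eta c .
\]
If primes refer to an independent copy of $\nu$, this says
$\E(Y_{k,\eta}-Y_{k,\eta}')^2\leq2\eta c$. By (\ref{eq:shrink}),
$\nu_n(B)=\lim_{j}\lim_{k}Y_{k,1/j}$ almost surely. Two applications of
Fatou's lemma give $\E(\nu_n(B)-\nu_n'(B))^2=0$.
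\end{proof}

\subsection{The four phases}

\begin{theorem}[{\citealp[theorem~5.4]{Kleijn25}}]\label{thm:phases}
Let $\X$ be Hausdorff, let $\A$ resolve $\X$, and let $(\Pi_\al)$ be
coherent. In each case below, $G$ is the mean measure of the limit, and $D$
is the countable set $\{x:G(\{x\})>0\}$.
\begin{itemize}
\item[(i)] \emph{(Absolutely continuous.)} Under (\ref{Pweak}) there is a
unique weak limit $\Pi$, and $P\ll G$ almost surely. The isometry
$P\mapsto p=\mathrm dP/\mathrm dG$ identifies $P$ with a random element of
$L^1(\X,\B,G)$ that is non-negative and of norm one.
\item[(ii)] \emph{(Fixed-atomic.)} If (\ref{Pweak}) holds and the system is
normalized completely random, then $\Pi$ is the distribution of
$\nu/\nu(\X)$ for a completely random measure
\[
  \nu=\nu_n+\nu_f .
\]
Here $\nu_n\ll G$ is non-atomic and non-random, and $\nu_f$ is a random
purely atomic measure carried by $D$.
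\end{itemize}
For the other two cases, suppose also that $\X$ is Polish and that $\A$ is
generated by a basis.
\begin{itemize}
\item[(iii)] \emph{(Continuous-singular.)} Under (\ref{Ptight}) there is a
unique tight limit $\Pi$, and
$\operatorname{supp}P\subset\operatorname{supp}G$ almost surely.
\item[(iv)] \emph{(Random-atomic.)} If (\ref{Ptight}) holds and the system is
normalized completely random, then $\Pi$ is the distribution of
$\nu/\nu(\X)$ for a completely random measure
\[
  \nu=\nu_n+\nu_f+\nu_r .
\]
Here $\nu_n$ and $\nu_f$ are as in (ii), and $\nu_r$ is a random purely
atomic measure, independent of $\nu_f$, that charges each given point with
probability zero.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is theorem~\ref{thm:weak} with proposition~\ref{prop:dom} and
corollary~\ref{cor:TV}. In part (iii) the limit comes from
theorem~\ref{thm:tight}. The open set $\X\setminus\operatorname{supp}G$ is
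$G$-null, hence almost surely $P$-null, which gives the inclusion of
supports. We prove (ii) and (iv) together.

\emph{Construction of $\nu$.} The distributions of the pairs
$(\nu_\al/\nu_\al(\X),\nu_\al(\X))$ are coherent on the compact spaces
$S_\al\times[0,\infty]$. The proof of lemma~\ref{lem:N} is unchanged by the
extra coordinate. It gives a pair $(\xi,T)$ with a Radon distribution on
$N\times[0,\infty]$ and with these projections. Then $\xi\sim\Lambda$ and
$0<T<\infty$ almost surely. Put $P=\bar\xi\sim\Pi$ and $\nu=TP$.

The histograms of $\nu$ are distributed as the given $\nu_\al$, so $\nu$ has
independent values on disjoint members of $\R$. Any disjoint Borel sets
$B_1,\ldots,B_m$ can be approximated in $G$-measure by disjoint
$A_1,\ldots,A_m\in\R$. Since $\E|P(A_i)-P(B_i)|\leq G(A_i\triangle B_i)$, the
masses $\nu(A_i)$ then converge in probability to the $\nu(B_i)$.
Independence passes to the limit, so $\nu$ is completely random.

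\emph{Decomposition.} Let $\nu_f$ be the restriction of $\nu$ to $D$, and let
$\nu_r=\sum_{x\notin D}\nu(\{x\})\delta_x$. Then $\nu=\nu_n+\nu_f+\nu_r$. A
given point outside $D$ is $G$-null, so it is almost surely not an atom. In
case (ii), $\nu\ll G$ almost surely, so $\nu_r=0$.

\emph{The hypothesis of lemma~\ref{lem:diffuse}.} In case (iv), let
$\gamma_k$ be generated by the first $k$ members of a countable basis of
$\X$. Then $\bigcap_kC_k(x)=\{x\}$, which gives (\ref{eq:shrink}).

In case (ii), $G$ is Radon, so each $x$ has an open neighbourhood $V_x$ with
$G(V_x\setminus\{x\})<1/k$. By (\ref{eq:tau}), finitely many of these, say
$V_{x_1},\ldots,V_{x_m}$, cover $\X$ up to a set of mass less than $1/k$. Let
$\gamma_k$ be generated by the $V_{x_i}$, the singletons $\{x_i\}$ and
$\gamma_{k-1}$, starting from $\gamma_0=\{\X\}$. Each cell of $\gamma_k$ is a
singleton or has $G$-mass less than $1/k$. So $\bigcap_kC_k(x)$ equals
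$\{x\}$ or is $G$-null, and (\ref{eq:shrink}) follows from $\nu\ll G$.

\emph{Conclusion.} Outside one null event, the realizations of $\nu_n$ are
determined by their values on a fixed countable algebra. In case (iv), take
an algebra that generates $\B$. In case (ii), take one that generates
$\sigma(\F,D)$, with $\F$ from corollary~\ref{cor:TV}: the density
$Tp1_{\X\setminus D}$ of $\nu_n$ is measurable for that $\sigma$-algebra.
Lemma~\ref{lem:diffuse}, applied to the sets of the algebra, shows that
$\nu_n$ is almost surely equal to a single measure.

If $G(B)=0$, then $\nu(B)=0$ almost surely, so this measure is dominated by
$G$. Finally, $\nu_r=\nu(\,\cdot\setminus D)-\nu_n$ is a random measure, and
it is independent of $\nu_f$ by complete randomness.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berti et~al.(2013)]{Berti13}
Berti, P., Pratelli, L. and Rigo, P. (2013). Exchangeable sequences driven by
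an absolutely continuous random measure. \emph{Ann. Probab.} 41, 2090--2102.

\bibitem[Ferguson(1973)]{Ferguson73}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems.
\emph{Ann. Statist.} 1, 209--230.

\bibitem[Harris(1968)]{Harris68}
Harris, T.~E. (1968). Counting measures, monotone random set functions.
\emph{Z. Wahrsch. Verw. Gebiete} 10, 102--119.

\bibitem[Kakutani(1943)]{Kakutani43}
Kakutani, S. (1943). Notes on infinite product measure spaces, II.
\emph{Proc. Imp. Acad. Tokyo} 19, 184--188.

\bibitem[Kallenberg(2017)]{Kallenberg17}
Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}.
Springer.

\bibitem[Kechris(1995)]{Kechris95}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kingman(1967)]{Kingman67}
Kingman, J.~F.~C. (1967). Completely random measures. \emph{Pacific J. Math.}
21, 59--78.

\bibitem[Kleijn(2025)]{Kleijn25}
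Kleijn, B.~J.~K. (2025). Existence and phase structure of random inverse
limit measures. \emph{Mathematics} 13(14), 2309. First posted on arXiv in
August 2024. Theorem numbers refer to the preprint dated May 2025.

\bibitem[Nelson(1959)]{Nelson59}
Nelson, E. (1959). Regular probability measures on function space.
\emph{Ann. of Math.} 69, 630--643.

\bibitem[Orbanz(2011)]{Orbanz11}
Orbanz, P. (2011). Projective limit random probabilities on Polish spaces.
\emph{Electron. J. Stat.} 5, 1354--1373.

\bibitem[Passeggeri(2024)]{Passeggeri24}
Passeggeri, R. (2024). Random signed measures. arXiv:2411.12623.

\bibitem[Schwartz(1973)]{Schwartz73}
Schwartz, L. (1973). \emph{Radon Measures on Arbitrary Topological Spaces and
Cylindrical Measures}. Oxford University Press.

\bibitem[Tsurumi(1977)]{Tsurumi77}
Tsurumi, S. (1977). On the construction of a probability measure on the space
of Borel-Radon measures. \emph{T\^ohoku Math. J.} 29, 601--605.

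\end{thebibliography}

\end{document}
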